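# WHICH RUNGE–KUTTA METHODS SHARE THE RATE OF SHERMAN'S AREA-CONVEXITY ALGORITHM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun observed that Sherman's area-convexity algorithm is a non-symplectic Runge–Kutta discretization of a Hamiltonian flow. We ask which Runge–Kutta methods, run with a constant step and averaged in the same way, keep its $O(1/T)$ rate. The answer involves one number $\kappa$, computed from the weights and nodes. (1) For nonnegative weights and a small step, $\kappa>0$ gives the rate for every area-convex regularizer, and $\kappa\ge0$ gives it for every strongly convex one. (2) If $\kappa<0$, then for every step size there are a $3\times3$ game and a strongly convex regularizer on which the gap is asymptotic to $c/\sqrt T$. Every symplectic method, and every method of order at least two, fails in this way already with a relative entropy regularizer. On the boundary $\kappa=0$, dual extrapolation without Sherman's longer inner step also slows to $c/\sqrt T$ on a suitable area-convex instance. We prove (1) in Section 3, (2) in Section 4, and the last statement in Section 5.

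**Contents**

1. Introduction
2. Runge–Kutta methods and their lead
3. Convergence analysis for nonnegative lead
4. Symplectic methods and negative lead
5. Area convexity and dual extrapolation

## 1. Introduction

Sherman's algorithm [13] solves bilinear saddle point problems at rate $O(1/T)$ with a regularizer that need only be area-convex. Sun [14] reads it as a discretization of a Hamiltonian flow whose energy bounds the duality gap (see also [1]), and notes that this Runge–Kutta discretization is not symplectic. Symplectic methods are the usual choice when energy matters, so one may wonder whether this is an accident. We ask more generally which Runge–Kutta methods could take the place of Sherman's.

In Section 2, we fix the setting and attach to each method a number $\kappa$, its *lead*. It measures how far the oracle queries run ahead of the weight already committed. Sherman's method has lead $1$, dual extrapolation has lead $0$, and every symplectic method has negative lead.

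In Section 3, we treat methods with nonnegative weights and a small constant step. We prove a dimension-free $O(1/T)$ bound for area-convex regularizers when $\kappa>0$, and for strongly convex ones when $\kappa\ge0$. The analyses in [4, 8, 12, 13] concern particular extragradient schemes. Ours allows any number of stages, explicit or implicit, and does not need the energy to decrease at every step.

In Section 4, we show that $\kappa<0$ permits the rate $T^{-1/2}$ on a weighted rock–paper–scissors game. The instance depends on the method and the step, but not on $T$. For nonnegative weights, $\kappa\ge0$ is therefore necessary and sufficient in the strongly convex class. For symplectic methods, the regularizer can be a relative entropy.

Earlier results on symplectic schemes point the other way. Symplectic Runge–Kutta methods conserve quadratic energies exactly [6], and the implicit midpoint rule has been proposed for zero-sum games [16]. Alternating mirror descent, a partitioned method outside our class, beats $T^{-1/2}$ with tuned steps when higher derivatives are bounded [10, 15]. The closest lower bounds we know are for the explicit Euler method [2] and for unregularized alternating fictitious play [11]. The resonance we exploit is of the kind behind accelerator modes [3] and unbounded outer billiard orbits [5].

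In Section 5, we return to the factor $2$ that separates Sherman's algorithm from dual extrapolation in [14, Section 4]. Any factor larger than $1$ works for small steps. With the factor $1$, we construct for every step size an area-convex $6\times6$ instance with rate $T^{-1/2}$. The implicit Euler method also has lead $0$ and does not fail, so both behaviors occur on the boundary. We do not classify the remaining methods of lead $0$ for area-convex regularizers.

## 2. Runge–Kutta methods and their lead

2.1. **The self-dual problem.** Let $\mathcal C$ be a compact convex set in a finite-dimensional space, let $J$ be an alternating operator, and put $\omega(x,y)=\langle y,Jx\rangle$. Write

$$\operatorname{gap}(z)=\max_{y\in\mathcal C}\omega(z,y),\qquad L=\max_{x,y\in\mathcal C}|\omega(x,y)|. \tag{2.1}$$

Every bi-affine saddle point problem reduces to finding $z\in\mathcal C$ with small gap [13, 14]. We write

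$$\Delta(x,y,z)=\omega(y-x,z-x)=\omega(x,y)+\omega(y,z)+\omega(z,x).$$

**Definition 2.2.** A regularizer $\phi:\mathcal C\to[-\rho,0]$ is *area-convex* if for all $x,y,z\in\mathcal C$,

$$|\Delta(x,y,z)|\le\phi(x)+\phi(y)+\phi(z)-3\phi\Big(\frac{x+y+z}3\Big). \tag{2.3}$$

It is *strongly convex* if there is a norm with $|\omega(u,v)|\le\|u\|\|v\|$ on $\mathcal C-\mathcal C$ and

$$\phi(\lambda x+(1-\lambda)y)\le\lambda\phi(x)+(1-\lambda)\phi(y)-\lambda(1-\lambda)\|x-y\|^2\qquad(0\le\lambda\le1).$$

The constants are a normalization, since rescaling $\phi$ amounts to rescaling the step. Strong convexity implies area convexity: the sum of the squared distances to the centroid lies between the two sides of (2.3).

A *$\delta$-AMO* is a map $\Phi$ such that $\Phi(p)$ maximizes $\langle p,x\rangle-\phi(x)$ over $\mathcal C$ up to an error $\delta$. It is *exact* if $\delta=0$. The Hamiltonian of [14] is $H(z)=\phi^*(Jz)\ge\operatorname{gap}(z)$, and its flow is $\dot z=\Phi(Jz)$.

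2.2. **The methods.** A *method* is an $s$-stage tableau of real numbers $a_{ij},b_i$ with $\sum_ib_i=1$. Its nodes are $c_i=\sum_ja_{ij}$.

> **Algorithm 1**
>
> **Input:** a method, a step $h>0$, and a $\delta$-AMO $\Phi$.
>
> Set $z_0=0$. For $0\le n<T$, find points satisfying
> $$u_{n,i}=z_n+h\sum_ja_{ij}x_{n,j},\qquad x_{n,i}=\Phi(Ju_{n,i}),\tag{2.4}$$
> and set $z_{n+1}=z_n+h\sum_ib_ix_{n,i}$.
>
> **Return** $\bar z_T=z_T/(hT)$.

We call $u_{n,i}$ the *query* and $x_{n,i}$ the *answer* of a stage. For an implicit method, any solution of (2.4) counts as a run. Nonnegative weights ensure $\bar z_T\in\mathcal C$. Otherwise we still measure $\bar z_T$ by (2.1).

**Definition 2.5.** A method *has Sherman's rate* on a class of regularizers if there is one $h>0$ such that every run with an exact oracle, on every instance $(\mathcal C,J,\phi)$ of the class, has $\operatorname{gap}(\bar z_T)=O(1/T)$.

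The basic family of examples has $b=(0,1)$ and $c=(0,\gamma)$:

$$z_{n+1}=z_n+h\,\Phi\big(Jz_n+\gamma hJ\Phi(Jz_n)\big). \tag{2.6}$$

Sherman's algorithm is $\gamma=2$. Dual extrapolation, in the form [14, (4.10)], is $\gamma=1$.

2.3. **The lead.**

**Definition 2.7.** The *kernel* and the *lead* of a method are

$$K(t)=t-1+\sum_ib_i\lceil c_i-t\rceil,\qquad \kappa=\inf_tK(t). \tag{2.8}$$

Up to sign, $K$ is the periodized Peano kernel of the quadrature rule $(b,c)$. It is $1$-periodic and right-continuous, with slope $1$ away from the nodes modulo $1$. For nonnegative weights its jumps are downward, so $\kappa=\min_jK(c_j)$.

| Method | Lead |
|---|---|
| explicit Euler | $-1$ |
| implicit midpoint, trapezoidal rule | $-1/2$ |
| classical fourth-order method | $-1/3$ |
| implicit Euler | $0$ |
| the family (2.6) | $\gamma-1$ |

As in [14, (3.41)], we call a method *symplectic* if $b_ia_{ij}+b_ja_{ji}=b_ib_j$ for all $i,j$.

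**Proposition 2.9.** *Every method satisfies*

$$\int_0^1K=\sum_ib_ic_i-\frac12\ \ge\ \kappa+\frac1{2s}.$$

*A symplectic method, or a method of order at least two, has $\sum_ib_ic_i=\frac12$, and hence $\kappa\le-\frac1{2s}$.*

*Proof.* The equality follows from $\int_0^1\lceil c-t\rceil\,dt=c$. The nodes cut $\mathbb R/\mathbb Z$ into at most $s$ arcs. An arc of length $\lambda$ contributes at least $\kappa\lambda+\lambda^2/2$ to the integral, and the squared lengths sum to at least $1/s$. Finally, $\sum_i b_ic_i=\frac12$ is the condition for order two, and it also results from summing the symplecticity relations over $i$ and $j$. □

## 3. Convergence analysis for nonnegative lead

The goal of this section is the following theorem.

**Theorem 3.1.** *Fix a method with nonnegative weights. There are $h_0,C>0$, depending only on the method, with the following property. Suppose that*

*(a) $\kappa>0$ and $\phi$ is area-convex, or*

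*(b) $\kappa\ge0$ and $\phi$ is strongly convex.*

*Then for $0<h\le h_0$, every run of Algorithm 1 satisfies*

$$\operatorname{gap}(\bar z_T)\le\frac{\rho}{hT}+\frac{CL}{T}+\frac{C\delta}{h}.$$

Throughout the section $h\le1$, and $C$ denotes constants that depend only on the method.

3.1. **Sorting the stages.** Give stage $(n,i)$ the *time* $n+c_i$ and the weight $b_i$. List all $M=sT$ stages in order of time. Within a group of equal times, fix the answer $x_*$ of one member and order the answers by increasing $\omega(x_*,\cdot)$. Let $t_k,\beta_k,u_k,x_k$ be the time, weight, query and answer of the $k$-th stage, and put

$$\sigma_k=h\sum_{l\le k}\beta_lx_l,\qquad \ell_k=t_k-\sum_{l\le k}\beta_l. \tag{3.2}$$

Thus $\sigma_M=z_T$.

Let $R=1+2\max_i|c_i|$, and call $k,l$ *close* if $|t_k-t_l|\le R$. Consecutive stages are close, and each stage is close to at most $C$ others.

By (2.4), $u_k=h\sum_l\alpha_{kl}x_l$ with $|\alpha_{kl}|\le C$ and $\sum_l\alpha_{kl}=t_k$. If $l$ is not close to $k$, then $\alpha_{kl}=\beta_l$ for $l<k$ and $\alpha_{kl}=0$ for $l>k$. This has two consequences.

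- The vector $(u_k-\sigma_k)/h$ is a combination of answers close to $k$, with bounded coefficients that sum to $\ell_k$.
- For close $k,l$, the vector $(u_l-u_k)/h$ is a combination of answers close to $k$ or to $l$, with bounded coefficients that sum to $t_l-t_k$.

**Lemma 3.3.** *We have $|\ell_k|\le C$ for all $k$, and $\ell_k\ge\kappa$ for all but $C$ indices.*

*Proof.* The first claim follows from the first item above. All but $C$ indices satisfy $R\le t_k\le T-1-R$. For these, nonnegativity of the weights gives

$$\sum_{l\le k}\beta_l\le\sum_{l:\,t_l\le t_k}\beta_l=\sum_ib_i\big(\lfloor t_k-c_i\rfloor+1\big)=t_k-K(t_k).\qquad\square$$

Define

$$D_k(y)=\phi(y)-\phi(x_k)-\omega(u_k,y-x_k),\qquad S_{kl}=D_k(x_l)+D_l(x_k)=\omega(u_l-u_k,x_l-x_k).$$

The oracle guarantees $D_k\ge-\delta$ on $\mathcal C$. Put $w_k=\omega(x_k,x_{k+1})$ and $W=\sum_{k<M}|w_k|$. Let $\mathcal A$ be the sum of $|\Delta(x_k,x_l,x_m)|$ over the triples in which one index is close to the other two. We will use the identity

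$$\omega\Big(\sum_m\lambda_mx_m,\ x_l-x_k\Big)=\Big(\sum_m\lambda_m\Big)\omega(x_k,x_l)+\sum_m\lambda_m\Delta(x_k,x_m,x_l). \tag{3.4}$$

**Lemma 3.5.** *With $w^-=\max(-w,0)$,*

$$\sum_{k,l\text{ close}}|S_{kl}|\le Ch(W+\mathcal A),\qquad \sum_kw_k^-\le C(\mathcal A+T\delta/h).$$

*Proof.* For close $k,l$, identity (3.4) gives

$$S_{kl}=h(t_l-t_k)\,\omega(x_k,x_l)+h\,e_{kl},\qquad\sum_{k,l\text{ close}}|e_{kl}|\le C\mathcal A. \tag{3.6}$$

For $k<l$ we also have $\omega(x_k,x_l)=\sum_{m=k}^{l-1}\big(w_m-\Delta(x_k,x_m,x_{m+1})\big)$. Together these prove the first bound.

If $t_{k+1}>t_k$, then $t_{k+1}-t_k\ge1/C$, because the times take finitely many values modulo $1$. Since $S_{k,k+1}\ge-2\delta$, (3.6) gives $w_k^-\le C(|e_{k,k+1}|+\delta/h)$. If $t_{k+1}=t_k$, the ordering within the group gives

$$w_k=\Delta(x_*,x_k,x_{k+1})+\omega(x_*,x_{k+1})-\omega(x_*,x_k)\ge-|\Delta(x_*,x_k,x_{k+1})|.$$

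Summing proves the second bound. □

3.2. **A modified energy.** We now telescope along the sorted list, in the manner of the be-the-leader lemma [9].

**Lemma 3.7.** *If $\kappa\ge0$, then*

$$hT\operatorname{gap}(\bar z_T)\le\rho-\sum_{k<M}D_k(x_{k+1})-\kappa hW+C(h\mathcal A+hL+T\delta).$$

*Proof.* Let $E_k=\omega(\sigma_k,x_k)-\phi(x_k)$. Since $\omega$ is alternating, $E_1=-\phi(x_1)\le\rho$ and $E_{k+1}=\omega(\sigma_k,x_{k+1})-\phi(x_{k+1})$. By (3.4),

$$\begin{aligned}E_{k+1}-E_k&=-D_k(x_{k+1})-\omega(u_k-\sigma_k,\ x_{k+1}-x_k)\\&=-D_k(x_{k+1})-h\ell_kw_k+h\,e_k,\end{aligned}$$

where $\sum_k|e_k|\le C\mathcal A$. By Lemma 3.3, $-\ell_kw_k\le-\kappa|w_k|+Cw_k^-$ for all but $C$ indices. For the others, the same holds with an extra term $CL$. Summing and applying Lemma 3.5, we bound $E_M$ by the right side of the lemma.

Finally, $|\omega(z_T-u_M,y)|\le ChL$ for all $y\in\mathcal C$. Since $\phi\le0$,

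$$\omega(z_T,y)\le\omega(u_M,y)-\phi(y)+ChL\le\omega(u_M,x_M)-\phi(x_M)+\delta+ChL\le E_M+\delta+2ChL.\qquad\square$$

*Proof of Theorem 3.1.* (a) The function $D_k$ differs from $\phi$ by an affine function, vanishes at $x_k$, and is at least $-\delta$. So (2.3) gives

$$|\Delta(x_k,x_l,x_m)|\le D_k(x_l)+D_k(x_m)+3\delta\le S_{kl}+S_{km}+5\delta.$$

In each triple counted by $\mathcal A$, take $k$ to be the index close to the other two. Lemma 3.5 then yields $\mathcal A\le Ch(W+\mathcal A)+CT\delta$. For small $h$ this gives $\mathcal A\le C(hW+T\delta)$. After decreasing $h_0$ again, the term $Ch\mathcal A$ in Lemma 3.7 is at most $\kappa hW+CT\delta$. Since $-\sum_kD_k(x_{k+1})\le M\delta$, the theorem follows.

(b) Evaluating $D_k\ge-\delta$ at the midpoint of $x_k$ and $x_{k+1}$ gives

$$\|x_{k+1}-x_k\|^2\le2D_k(x_{k+1})+4\delta.$$

Also $|\Delta(x_k,x_l,x_m)|\le\|x_l-x_k\|\|x_m-x_k\|$, so $\mathcal A\le C\sum_k\|x_{k+1}-x_k\|^2$. For small $h$, the sum of the $D_k(x_{k+1})$ in Lemma 3.7 absorbs $Ch\mathcal A$, up to $CT\delta$. □

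## 4. Symplectic methods and negative lead

In this section the oracle is exact and the weights may have either sign. Put $h_*=1/(1+\max_i\sum_j|a_{ij}|)$.

**Theorem 4.1.** *Fix a method with $\kappa<0$, and let $\mathcal C$ be the probability simplex in $\mathbb R^3$.*

*(a) For every $h>0$ there are $J$ and a strongly convex $\phi$ such that Algorithm 1 has a unique run, and $\sqrt T\operatorname{gap}(\bar z_T)$ tends to a positive limit.*

*(b) Suppose $\sum_ib_ic_i\le\frac12$, as holds for symplectic methods and methods of order at least two. Then in (a) one can take $\phi(x)=\sum_jx_j\log(x_j/\pi_j)$, up to an additive constant, for a suitable prior $\pi$.*

*(c) There are $c,\rho_0>0$, depending only on the method, such that for all $T\ge1$ and $0<h\le h_*$, some strongly convex instance with $L\le1$ and $\rho\le\rho_0$ has $\operatorname{gap}(\bar z_T)\ge c/\sqrt T$.*

Part (c) says that tuning a small step to the horizon does not help in the worst case. In (a) and (b) we may also assume $h\le h_*$, since a larger step is handled by multiplying $J$ by $h_*/h$.

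4.1. **The game and the regularizers.** For $0<\epsilon\le\frac12$, let

$$Je_1=(0,1,-\epsilon),\qquad Je_2=(-1,0,\epsilon),\qquad Je_3=(\epsilon,-\epsilon,0).$$

Thus $\omega(e_1,e_2)=1$ and $\omega(e_2,e_3)=\omega(e_3,e_1)=\epsilon$.

We use regularizers defined by random perturbations, as in [7]. Let $\xi_1,\xi_2,\xi_3$ be independent copies of a variable with a bounded density and exponentially decaying tails. Let $\phi_0$ be the conjugate of $p\mapsto\mathbb E\max_j(p_j+\xi_j)$. Its oracle is

$$\Phi_0(p)_j=\mathbb P(p_j+\xi_j\text{ is the largest}).$$

We require that $\Phi_0$ be $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. This holds for standard Gumbel variables, which give the entropy. It also holds when the density is at most $\frac1{12}$. In that case, each of the three pairs changes order between $p$ and $p'$ with probability at most $\|p-p'\|_\infty/6$.

By duality, $\phi_0$ then satisfies the convexity inequality in Definition 2.2 for the norm $\|\cdot\|_1/\sqrt2$. On $\mathcal C-\mathcal C$ we have $|\omega(u,v)|\le\frac{1+2\epsilon}4\|u\|_1\|v\|_1$, so $\phi_0$ is strongly convex.

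We take $\phi=\phi_0-\langle p(0),\cdot\rangle$ plus a constant, and follow the *scores* $p(n)=p(0)+Jz_n$. Below, $z_j(n)$ is the $j$-th coordinate of $z_n$. Since $h\le h_*$, the stage equations are a contraction. The run is therefore unique and depends continuously on $p(0)$. We choose $p(0)$ in the plane

$$\epsilon(p_1+p_2)+p_3=0, \tag{4.2}$$

which the scores never leave.

Without noise, the continuous flow plays the strategy with the highest score. It circles the triangle $\max_jp_j=1$ in this plane and passes through

$$g_1=(1,0,-\epsilon),\qquad g_2=(-1,1,0),\qquad g_3=(0,-1/\epsilon,1).$$

Let $(j,k,l)$ be a cyclic shift of $(1,2,3)$. From $g_j$ to $g_k$ the flow plays $e_j$ and then $e_k$, and $p_l\le0$ throughout. This takes time $\tau_j$, where

$$\tau_1=3,\qquad\tau_2=\frac2\epsilon+\frac1{\epsilon^2},\qquad\tau_3=1+\frac2\epsilon,\qquad\tau:=\tau_1+\tau_2+\tau_3=\Big(2+\frac1\epsilon\Big)^2.$$

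4.2. **The energy gained at one corner.** Near a corner of a large triangle, the method reduces to its quadrature rule. Put $Y=\xi_1-\xi_2$.

**Lemma 4.3.** *Fix $B$, and let $a=\omega(e_j,e_k)$. Suppose that*

$$\|p(n_0)-Eg_j\|_\infty\le B,\qquad|h(n_1-n_0)-E\tau_j|\le B.$$

*Put $\theta=n_0-\big(p_k(n_0)-p_j(n_0)\big)/(ha)$. Then, uniformly as $E\to\infty$:*

*(i) $\max_ip_i(n)=E+O(1)$ for $n_0\le n\le n_1$, and $p(n_1)=Eg_k+O(1)$;*

*(ii) $z_l(n_1)-z_l(n_0)=o(1)$;*

*(iii) $p_k(n_1)-p_j(n_0)=-ha\,\mathbb EK\big(\theta+Y/(ha)\big)+o(1)$.*

*If the noise is bounded, the $o(1)$ terms vanish for $E$ beyond a threshold. This threshold and the $O(1)$ terms then depend only on the method, $\epsilon$, $B$ and the bound on the noise, and not on $h$.*

*Proof.* First consider the run from $p(n_0)$ with strategy $l$ deleted. Its oracle puts mass $\mathbb P(Y<v)$ on $e_k$ and the rest on $e_j$, where $v=p_k-p_j$. Both $Je_j$ and $Je_k$ increase $v$ by $a$. So, whatever the answers are, stage $(n,i)$ has $v=ha(n+c_i-\theta)$. Its answer puts mass $\mathbb P(t<n+c_i)$ on $e_k$, where $t=\theta+Y/(ha)$.

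The weight placed on $e_k$ between steps $n_0$ and $n$ is therefore $h(n-\theta)_++O(1)$. Hence the scores stay within $O(1)$ of the noiseless path from $Eg_j$ to $Eg_k$. This gives (i), and (ii) is trivial for this run.

Both $h(\theta-n_0)$ and $h(n_1-\theta)$ grow linearly in $E$. So unless $|Y|$ exceeds a fixed positive multiple of $E$,

$$\sum_{n_0\le n<n_1}\sum_ib_i\mathbf 1[t<n+c_i]=\sum_ib_i\big(n_1-1+\lceil c_i-t\rceil\big)=n_1-t+K(t).$$

The exceptional event contributes $o(1)$ to the expectations, and $\mathbb Et=\theta$. Therefore

$$p_j(n_1)=p_j(n_0)-ha\big(n_1-\theta+\mathbb EK(t)\big)+o(1).$$

Adding $p_k(n_1)-p_j(n_1)=ha(n_1-\theta)$ gives (iii).

Now restore strategy $l$. As long as the two runs are within distance $1$, strategy $l$ trails by at least $E-O(1)$ at every query. Deleting it then changes the answer to that query by $O(e^{-c'E})$, for some $c'>0$. Over $O(E/h)$ steps, the values of $v$ in the two runs differ by $O(Ee^{-c'E})$. So do the answers, since $Y$ has a bounded density. The runs therefore differ by $O(E^2e^{-c'E})$, and by induction they stay within distance $1$ when $E$ is large. For bounded noise and large $E$, the runs coincide and the exceptional event is empty. □

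4.3. **Staying in resonance.** The corner from $e_1$ to $e_2$ changes the leading score by about $h\Gamma(\theta)$, where

$$\Gamma(\theta)=-\mathbb EK(\theta+Y/h).$$

The other two corners change it by only $O(h\epsilon)$. When $\epsilon$ is small, the period of a revolution is very sensitive to the energy. This lets us steer the phase $\theta$ at every return.

**Proposition 4.4.** *Suppose $\Gamma$ takes the two values $\bar\Gamma\pm2\nu$, where $\bar\Gamma,\nu>0$. Then there are $\epsilon>0$, depending only on $\nu$ and the method, and initial scores $p(0)$ such that*

$$\sqrt T\operatorname{gap}(\bar z_T)\longrightarrow\sqrt{2\bar\Gamma/\tau}.$$

*Proof.* We choose $\epsilon$ small and then $E_0$ large. Define

$$E_r=E_0+rh\bar\Gamma,\qquad N_0=\lfloor E_0/h\rfloor,\qquad N_{r+1}=N_r+\lfloor\tau E_{r+1}/h\rfloor,\qquad n_r=N_r-\lfloor E_r/h\rfloor.$$

For a given run, let $\theta_r=n_r-\big(p_2(n_r)-p_1(n_r)\big)/h$. We look for a run that satisfies, for every $r$,

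$$|p_1(n_r)-E_r|\le\nu h,\qquad\theta_r-N_r\in[0,1]. \tag{4.5}$$

Suppose (4.5) holds for $r$. Together with (4.2), it gives $p(n_r)=E_rg_1+O(1)$. We also have $h(n_{r+1}-n_r)=\tau E_r+O(1)$. So Lemma 4.3 applies three times, with intermediate steps

$$n'=n_r+\lfloor\tau_1E_r/h\rfloor,\qquad n''=n'+\lfloor\tau_2E_r/h\rfloor.$$

Take $E_0$ so large that its $o(1)$ terms are at most $h\epsilon$. Below, the constants in $O(h\epsilon)$ depend only on the method. By (iii), the numbers $p_2(n')$, $p_3(n'')$ and $p_1(n_{r+1})$ agree up to $O(h\epsilon)$, and

$$p_1(n_{r+1})=p_1(n_r)+h\Gamma(\theta_r)+O(h\epsilon). \tag{4.6}$$

Next we compute the new phase. We have $p_1=p_1(0)-z_2+\epsilon z_3$ and $p_2=p_2(0)+z_1-\epsilon z_3$. Applying (ii) on each of the three stretches, and then (4.2), gives

$$\begin{aligned}\epsilon\big(z_3(n_{r+1})-z_3(n_r)\big)&=p_2(n')-p_2(n'')+p_1(n_{r+1})-p_1(n'')+O(h\epsilon)\\&=p_2(n')+p_1(n_{r+1})+p_3(n'')/\epsilon+O(h\epsilon)\\&=(2+1/\epsilon)\big(p_1(n_{r+1})+O(h\epsilon)\big).\end{aligned}$$

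Since $z_1+z_2+z_3=hn$, the quantity $n-(p_2-p_1)/h$ equals $(1+2\epsilon)z_3/h$ plus a constant. Using $\tau\epsilon\ge1$ to absorb the rounding errors and $\theta_r-N_r$, we obtain

$$\theta_{r+1}-N_{r+1}=\frac\tau h\big(p_1(n_{r+1})-E_{r+1}+O(h\epsilon)\big). \tag{4.7}$$

Now let $p_1(0)=E_0$ and $p_2(0)=E_0-h(N_0+\lambda)$, with $\lambda\in I_0=[0,1]$. Then $\theta_0-N_0=\lambda$. Suppose $I_r$ is a closed interval of parameters on which (4.5) holds, and which $\theta_r-N_r$ maps onto $[0,1]$.

Since $\Gamma$ is $1$-periodic, two parameters in $I_r$ have $\Gamma(\theta_r)=\bar\Gamma\pm2\nu$. At these parameters, (4.6) gives

$$\pm\big(p_1(n_{r+1})-E_{r+1}\big)\ge\nu h-O(h\epsilon).$$

If $\epsilon$ is small in terms of $\nu$, then (4.7) shows that the continuous function $\theta_{r+1}-N_{r+1}$ takes values below $0$ and above $1$ on $I_r$. It therefore maps some closed subinterval $I_{r+1}$ exactly onto $[0,1]$. On $I_{r+1}$, (4.7) gives $|p_1(n_{r+1})-E_{r+1}|=O(h\epsilon)\le\nu h$. This continues the induction.

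Choose $\lambda\in\bigcap_rI_r$. For $n_r\le T\le n_{r+1}$, part (i) of Lemma 4.3 gives

$$hT\operatorname{gap}(\bar z_T)=\max_j\big(p_j(T)-p_j(0)\big)=rh\bar\Gamma+O(1). \tag{4.8}$$

Since $n_r\sim\tau\bar\Gamma r^2/2$, the proposition follows. □

*Proof of Theorem 4.1.* (a) Since $\kappa<0$, there is an interval $[t_0-2\mu,t_0+2\mu]$, with $0<\mu<\frac14$, on which $K$ is negative and affine with slope $1$. Take $\xi=h(U+\mu V)$, where $U$ is uniform on $\{1,\dots,\lceil12/(\mu h)\rceil\}$ and $V$ is independent and uniform on $[0,1]$. The density of $\xi$ is at most $\frac1{12}$, and $0\le\xi\le12/\mu+2$.

The variable $Y/h$ is an integer plus a symmetric variable bounded by $\mu$. Hence $\Gamma(\theta)=-K(\theta)$ for $|\theta-t_0|\le\mu$. Proposition 4.4 applies with $\bar\Gamma=-K(t_0)$ and $\nu=\mu/2$.

(b) Take Gumbel noise. Then $Y$ is logistic, and its characteristic function $\pi t/\sinh(\pi t)$ has no real zeros. As $K$ is not constant, some nonconstant Fourier mode of $\Gamma$ is nonzero. Moreover, $\Gamma$ is continuous, and its mean is nonnegative by Proposition 2.9. It therefore takes two different positive values, and Proposition 4.4 applies. The prior is $\pi_j\propto e^{p_j(0)}$.

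(c) In the construction for (a), the numbers $\bar\Gamma,\nu,\epsilon$ and the bound on the noise do not depend on $h$. By Lemma 4.3, neither do $E_0$ and the error bound in (4.8). In particular, $\rho$ is bounded independently of $h$. Also

$$n_{r+1}\le C\big((r+1)/h+(r+1)^2\big).$$

If $h\sqrt T$ exceeds a large constant $C_1$, this forces $r\ge c'\sqrt T$ in (4.8), and the gap is at least $c/\sqrt T$.

If $h\sqrt T\le C_1$, use the same noise with the game $J/\sqrt T$. Over all the queries, the scores then move by at most $CC_1$. Take $p(0)=(C_2,0,0)$ with $C_2$ a large constant. Every answer is $e_1$, and the gap equals $1/\sqrt T$. □

**Remark 4.9.** Part (b) is consistent with the near-conservation of energy given by backward error analysis [6]. For a symplectic method with the entropy, $\Gamma$ is exponentially small in $1/h$, and so is the $\epsilon$ chosen above. The loss is a long-time effect on a specially chosen orbit.

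## 5. Area convexity and dual extrapolation

Dual extrapolation has lead $0$, so Theorem 3.1 covers it only for strongly convex regularizers. We show that this restriction is necessary.

**Theorem 5.1.** *For every $h>0$, there are an alternating $6\times6$ matrix $J$ and a continuous area-convex regularizer on the simplex in $\mathbb R^6$ with the following property. The scheme (2.6) with $\gamma=1$ and an exact oracle has a unique run, and $\sqrt T\operatorname{gap}(\bar z_T)$ tends to a positive limit.*

We first construct an orbit for the oracle that returns the vertex with the highest score. We then build an area-convex regularizer whose oracle gives the same answers. In each step, we call the first answer the *predictor* and the second the *corrector*. Only the corrector is added to $z$.

5.1. **A spiral with three strategies.** Let $m$ be a large odd integer, and put

$$\epsilon_1=\frac1{m^2-1},\qquad\epsilon_2=\frac m{m^2-1},\qquad\mu=\frac1{m+1},\qquad\zeta=\mu+\frac{\epsilon_1+\epsilon_2}2.$$

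Let $\omega_0(e_1,e_2)=1$, $\omega_0(e_2,e_3)=\epsilon_1$ and $\omega_0(e_3,e_1)=\epsilon_2$. Playing $e_1$, $e_2$ or $e_3$ for unit time changes the scores $(p_1,p_2,p_3)$ by $(0,1,-\epsilon_2)$, $(-1,0,\epsilon_1)$ or $(\epsilon_2,-\epsilon_1,0)$, respectively.

In round $r$, play $e_2$, $e_3$, $e_1$ in this order, for the times

$$t_2=m(r+\tfrac12)-1,\qquad t_3=(m^2-1)(r+\tfrac12)-(m-1),\qquad t_1=r+\tfrac12.$$

With $t_2'=t_2+m$ the value for the next round, these satisfy

$$\epsilon_2t_3=t_2+\mu,\qquad\epsilon_1t_3=t_1-\mu,\qquad\epsilon_1t_2'=\epsilon_2t_1+\mu.$$

So there is a path, which we call the *spiral*, whose corners in round $r$ are $r\mu(1,1,1)$ plus

$$\begin{aligned}\big(-\zeta,\ 0,\ -\epsilon_1t_2-\tfrac{\epsilon_1}2\big)&\to\big(-\zeta-t_2,\ 0,\ -\tfrac{\epsilon_1}2\big)\\&\to\big(\mu-\zeta,\ \mu-t_1,\ -\tfrac{\epsilon_1}2\big)\\&\to\big(\mu-\zeta,\ \mu,\ \mu-\epsilon_1t_2'-\tfrac{\epsilon_1}2\big).\end{aligned} \tag{5.2}$$

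The last point is the first point of round $r+1$. Along the spiral, $\max_jp_j\to\infty$ while $\epsilon_1p_1+\epsilon_2p_2+p_3$ is constant. Hence the spread $\max_jp_j-\min_jp_j$ tends to infinity.

Start the clock at the switch $e_2\to e_3$ of a late round $r_0$. Since $t_3$ is an integer and $t_1,t_2\in\mathbb Z+\frac12$, the switches $e_2\to e_3$ and $e_3\to e_1$ occur at integer times. They have $p_3-p_2=-\epsilon_1/2$ and $p_1-p_3=-\epsilon_2/2$, respectively. These are exactly the moments at which dual extrapolation with unit step switches: the predictor is the old strategy, and adding it makes the new one the leader.

The switch $e_1\to e_2$ occurs at a time in $\mathbb Z+\frac12$, with $p_2-p_1=\zeta>0$. This switch is late, and we need extra strategies to produce it.

5.2. **Delaying the switch.** Take six strategies $y_0,\dots,y_4,w$, and the linear map $\Pi$ given by

$$\Pi y_k=\Big(1-\frac k4\Big)e_1+\frac k4e_2,\qquad\Pi w=e_3.$$

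Let $\omega'$ be the alternating form with $\omega'(y_1,y_2)=\omega'(y_2,y_3)=\omega'(y_3,y_1)=1$, vanishing whenever an argument is $y_0$, $y_4$ or $w$. Define $J$ by

$$h\,\omega(x,y)=\omega_0(\Pi x,\Pi y)+\zeta\,\omega'(x,y). \tag{5.3}$$

A step of size $h$ thus acts on the scores as a unit step for the right side of (5.3). Give $w$ the initial score $p_3$, and $y_k$ the initial score $(1-\frac k4)p_1+\frac k4p_2+\chi_k$, where $p$ is the starting point on the spiral and

$$(\chi_0,\dots,\chi_4)=\big(0,\tfrac38,\tfrac12,\tfrac38,0\big)-\tfrac\zeta2\,(0,1,2,1,0).$$

We keep writing $p_1,p_2,p_3$ for the scores of $y_0,y_4,w$. The *deficit* of a strategy is the amount by which its score trails the leader.

**Lemma 5.4.** *Let $m$ be large, let $G\ge1$, and let $r_0$ be large in terms of $m$ and $G$. With highest-score answers, dual extrapolation follows the spiral, except that it plays $y_1,y_2,y_3$ in the three steps centered at each switch $e_1\to e_2$. At every query, one of the following holds.*

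*(I) The deficit of $w$ is at least $G$. The second and third best strategies have deficits at least $\zeta/4$ and $1/8$.*

*(II) The second and third best strategies have deficits at least $\epsilon_1/2$ and $G$.*

*Proof.* We check that the claimed itinerary is consistent. The sum $y_1+y_2+y_3$ projects to $\frac32(e_1+e_2)$ and lies in the kernel of $\omega'$. So after the three special steps, the scores are back on the spiral and $\omega'$ has left no trace.

At a query on the $e_1$ or $e_2$ leg, including the special steps, we have $p_2-p_1=n-\frac32+\zeta$ for an integer $n$. Let $d_k$ be the score of $y_{k+1}$ minus that of $y_k$, for $0\le k\le3$. Then

$$d_k=\frac{n-k}4+\frac\zeta4(-1,-1,3,3)_k+\zeta\,o_k.$$

Here $o$ is the contribution of $\omega'$. Each copy of $y_1$, $y_2$ or $y_3$ in the query adds to it $(0,1,-2,1)$, $(-1,1,1,-1)$ or $(1,-2,1,0)$, respectively.

For large $m$ and $k\ne n$, the number $d_k$ has the sign of $n-k$ and size at least $1/8$. Among the $y_k$, the leader is therefore $y_0$ for $n<0$ and $y_4$ for $n>3$. For $0\le n\le3$, it is $y_n$ or $y_{n+1}$ according to the sign of $d_n$. Each value of $n$ is queried first by a corrector and then by the next predictor:

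| $n$ | copies in corrector query | $d_n$ | corrector | copies in predictor query | $d_n$ | predictor |
|---|---|---|---|---|---|---|
| 0 | none | $-\zeta/4$ | $y_0$ | none | $-\zeta/4$ | $y_0$ |
| 1 | none | $-\zeta/4$ | $y_1$ | $y_1$ | $3\zeta/4$ | $y_2$ |
| 2 | $y_1+y_2$ | $-\zeta/4$ | $y_2$ | $y_1+y_2$ | $-\zeta/4$ | $y_2$ |
| 3 | $y_1+2y_2$ | $-\zeta/4$ | $y_3$ | $y_1+y_2+y_3$ | $3\zeta/4$ | $y_4$ |

If $w$ has deficit at least $G$, the query lies on these two legs, and the computation proves the claimed answers and (I). For large $r_0$, this case includes all the special steps.

Suppose instead that $w$ has deficit less than $G$. The spread is as large as we please, so the lower of $p_1,p_2$ is far behind the leader. Every $y_k$ except the better of $y_0,y_4$ gives that lower score a weight of at least $\frac14$. These four strategies therefore have deficits at least $G$. The remaining two have scores $p_3$ and $\max(p_1,p_2)$. By (5.2), these differ by at least $\epsilon_1/2$ at every query, and the switches occur as described in Section 5.1. This proves (II). □

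5.3. **The regularizer.** An area-convex function can vanish on every edge of a simplex. We build ours from

$$\psi(u,v)=-6\sqrt{uv(1-u-v)}.$$

**Lemma 5.5.** *The function $\psi$ is area-convex for the form $du\wedge dv$ on the triangle $u,v\ge0$, $u+v\le1$.*

*Proof.* In the interior, the Hessian of $\psi/6$ has positive diagonal entries and determinant

$$\frac14\Big(\frac1u+\frac1v+\frac1{1-u-v}\Big)\ge1.$$

We use Sherman's Hessian criterion [13], restated in [14, Lemma 3.27(b)]. In the plane, it says that a function on a convex set whose Hessian is positive definite with determinant at least $1$ satisfies (2.3) with the left side divided by $3\sqrt3$. Now $3\sqrt3<6$, and continuity extends the inequality to the boundary. □

*Proof of Theorem 5.1.* Write $x_0,\dots,x_4,x_w$ for the coordinates on the simplex. On differences of its points, the form (5.3) equals

$$(1+\epsilon_1+\epsilon_2)\sum_{k=1}^4\frac k4\,dx_k\wedge dx_w+\zeta\,(dx_1\wedge dx_2+dx_2\wedge dx_3+dx_3\wedge dx_1).$$

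By Lemma 5.5, the function

$$\phi_0(x)=\frac2h\sum_{k=1}^4\psi(x_k,x_w)+\frac\zeta h\big(\psi(x_1,x_2)+\psi(x_2,x_3)+\psi(x_3,x_1)\big)$$

is area-convex for $J$. We obtain $\phi$ from $\phi_0$ by subtracting the linear function given by the initial scores and adding a constant.

Consider a query in Lemma 5.4, and let $f$ be its vector of deficits. Since $\phi_0$ vanishes at the vertices, the leader is the unique exact answer provided that $|\phi_0(x)|<\langle f,x\rangle$ at all other points $x$.

Each term $\psi(x_i,x_j)$ divides the strategies into three classes: $\{i\}$, $\{j\}$ and the rest. Let $P',P''$ be the masses of the two classes that do not contain the leader, and let $f',f''$ be their least deficits. Then

$$|\psi(x_i,x_j)|\le6\sqrt{P'P''}\le\frac{3(f'P'+f''P'')}{\sqrt{f'f''}}\le\frac{3\langle f,x\rangle}{\sqrt{f'f''}}.$$

For the four terms involving $x_w$, both (I) and (II) give $f'f''\ge G\epsilon_1/2$, since $\zeta/4\ge\epsilon_1/2$. For the other three terms, they give $f'f''\ge\zeta/32$ once $G$ is large. Hence

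$$|\phi_0(x)|\le\frac1h\Big(\frac{24}{\sqrt{G\epsilon_1/2}}+9\sqrt{32\zeta}\Big)\langle f,x\rangle.$$

Choose $m$ large, and then $G$ and $r_0$ large, so that this factor is less than $1$. The run is then the one in Lemma 5.4.

Round $r$ lasts $(m^2+m)(r+\frac12)-m$ steps. So during round $r$ we have $T\sim(m^2+m)r^2/2$ and $hT\operatorname{gap}(\bar z_T)=r\mu+O(1)$. The theorem follows. □

We close by collecting the consequences of Proposition 2.9 and Theorems 3.1, 4.1 and 5.1.

**Corollary 5.6.** *In the sense of Definition 2.5:*

*(a) A method with nonnegative weights has Sherman's rate on strongly convex regularizers if and only if $\kappa\ge0$.*

*(b) On area-convex regularizers, such a method has Sherman's rate if $\kappa>0$, and does not if $\kappa<0$.*

*(c) No symplectic method, and no method of order at least two, has Sherman's rate on either class.*

*(d) The scheme (2.6) has Sherman's rate on strongly convex regularizers if and only if $\gamma\ge1$, and on area-convex regularizers if and only if $\gamma>1$.*

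**Remark 5.7.** The weights and nodes alone cannot settle the case $\kappa=0$ in (b). An exact implicit Euler step with answer $x$ satisfies $H(z_{n+1})=\omega(z_n,x)-\phi(x)\le H(z_n)$, so that method has Sherman's rate for every regularizer. Padded with an unused first stage, it has $b=(0,1)$ and $c=(0,1)$, exactly as dual extrapolation does.
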